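\documentclass{elsart}

\begin{document}

\raggedbottom

\begin{frontmatter}

\title{Compressing Probability Distributions with One Merge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Data compression
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A sender and a receiver who want to use a code tuned to a probability
distribution must first share that distribution, at least approximately.
This need arises, for example, in asymmetric communication~\cite{AM01},
where only one party knows the distribution at the start.  If the true
distribution is \(P = p_1, \ldots, p_n\) and the shared one is
\(Q = q_1, \ldots, q_n\), then the penalty in bits per symbol is the
\emph{relative entropy}
\[D (P \| Q) = \sum_{i = 1}^n p_i \log \frac{p_i}{q_i}\ .\]
Logarithms are binary, and terms with \(p_i = 0\) count as 0.  Being an
average, \(D (P \| Q)\) is at most \(\log \max_i \{p_i / q_i\}\).

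The main theorem of Gagie~\cite[Theorem~2]{Gag06} says that every $P$ has
an approximation $Q$ with \(\max_i \{p_i / q_i\} < 4\), and hence
\(D (P \| Q) < 2\), that has an exact description of \(2 n - 2\) bits and
can be built, encoded and decoded in \(O (n)\) time.  We give a simpler
proof.  We merge the partial sums of $P$ with those of the uniform
distribution and record which list each entry came from; to decode, we
pretend that the merged entries are evenly spaced.  The analysis is one
inequality, uses no earlier result, and gives ratio less than 2 and
relative entropy less than 1.

Our time bounds charge unit cost for an arithmetic operation or comparison
on probabilities or on \(O (\log n)\)-bit words.  We take $n$, and any
parameters that do not depend on $P$, to be known to both the encoder and
the decoder.  Section~\ref{algorithm_section} contains the proof and
compares it with earlier arguments.  It then changes the length of the
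second list to obtain stronger forms of Gagie's two tradeoffs between
space and fidelity.  Section~\ref{data_structure_section} adds a standard
index, so that single probabilities can be read in constant time.

\section{An Algorithm for Compressing by Merging}
\label{algorithm_section}

Gagie's proof goes through a tree.  Mehlhorn's linear-time
algorithm~\cite{Meh77} gives an ordered binary tree whose $i$th leaf has
depth \(d_i < \log (1 / p_i) + 2\), balanced parentheses encode the tree,
and Kraft's equality shows that the numbers \(2^{- d_i}\) sum to 1.

Another route is to round $P$ to fractions with a common denominator, as
Reznik~\cite{Rez10} does.  For $P$ with no zero entries and a denominator
\(M \geq n\), Szewczyk~\cite[proof of Theorem~2]{Sze26} takes the
numerators \(\lceil (M - n + 1) p_i \rceil\), shows that their total is at
most $M$, and then adds the missing units to one of them; Jiang, Gao and
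Cai~\cite[Lemma~17]{JGC26} argue similarly.  Those arguments were made for
other purposes.  However, setting \(M = 2 n - 1\), providing for zero
entries and writing the numerators in unary gives the simplest proof of
Gagie's theorem that we can assemble from earlier work.  It also gives the
constant below, so what we offer as new is the proof rather than the
bound.

\begin{thm}
\label{merge_theorem}
For every probability distribution \(P = p_1, \ldots, p_n\) there is a
probability distribution \(Q = q_1, \ldots, q_n\), described exactly by
\(2 n - 2\) bits, such that \(\max_i \{p_i / q_i\} \leq 2 - 1 / n\) and
hence \(D (P \| Q) < 1\).  We can build, encode and decode $Q$ in
\(O (n)\) time.
\end{thm}

\begin{pf}
Let \(S_i = p_1 + \cdots + p_i\).  Merge the two sorted lists
\[S_1, \ldots, S_{n - 1}
\qquad \mbox{and} \qquad
\frac{1}{n}, \ldots, \frac{n - 1}{n}\]
into \(y_1 \leq \cdots \leq y_{2 n - 2}\), and store the string $B$ whose
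$j$th bit is 1 if $y_j$ came from the first list and 0 otherwise.  Let
\(r_1 < \cdots < r_{n - 1}\) be the positions of the 1s, let \(r_0 = 0\)
and \(r_n = 2 n - 1\), and let
\[q_i = \frac{r_i - r_{i - 1}}{2 n - 1}\ .\]
These numbers are positive and sum to 1.  We get $B$ from one merge and
$Q$ from one scan of $B$, each in \(O (n)\) time.

Put \(y_0 = 0\) and \(y_{2 n - 1} = 1\), so that \(y_{r_i} = S_i\) for
\(0 \leq i \leq n\).  The sorted list \(y_0, \ldots, y_{2 n - 1}\)
contains every multiple of \(1 / n\) from 0 to 1, so neighbouring entries
differ by at most \(1 / n\).  Therefore
\[p_i
= y_{r_i} - y_{r_{i - 1}}
\leq \frac{r_i - r_{i - 1}}{n}
= \left( 2 - \frac{1}{n} \right) q_i\ .\]
\qed
\end{pf}

For example, if \(P = 0.1, 0.6, 0, 0.3\), then the merged list is
\[\mathbf{0.1},\ 0.25,\ 0.5,\ \mathbf{0.7},\ \mathbf{0.7},\ 0.75\ ,\]
with the partial sums in bold.  Thus \(B = 100110\) and
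\(Q = \frac{1}{7}, \frac{3}{7}, \frac{1}{7}, \frac{2}{7}\).

This proof needs no tree, and it also drops the separate steps of the
rounding argument.  There is no rounded total to estimate and no shortfall
to repair, because the $q_i$ telescope.  There is no further encoding
step, because the record of the merge is the encoding, and its length is
\((n - 1) + (n - 1)\).  Zero probabilities need no special treatment, and
ties between the lists may be broken either way.

The ingredients have been used before.  The string $B$ is the upper part
of an Elias--Fano code~\cite{Eli74,Fan71} for the partial sums.
Duda~\cite[Section~III-A]{Dud21} stores essentially this string, as unary
counts of the partial sums in equal buckets, and evaluates the scheme
experimentally.  His decoder spreads the partial sums evenly
\emph{within each bucket}, which by itself does not keep the ratio
bounded: if \(n \geq 3\), all of \(S_1, \ldots, S_{n - 1}\) lie in the
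first of $n$ buckets and \(p_2 = 1 / (2 n)\), then it returns
\(q_2 = 1 / (n (n - 1))\).  Our decoder amounts to adding $i$ to a rounded
value of \(n S_i\).  We recall that device from entropy-coding software,
such as Mentzer's \texttt{torchac} and Bamler's \texttt{constriction},
where it keeps frequencies positive.

The rest of this paper is not needed for Theorem~\ref{merge_theorem}.  To
obtain tradeoffs, we choose an integer \(m \geq 1\) and replace the second
list by \(1 / m, \ldots, (m - 1) / m\), whose entries we call
\emph{ticks}.  The partial sums split the ticks in the merged list into
$n$ runs, possibly empty; let $z_i$ be the length of the $i$th run.  With
0 and 1 added at the ends as before, going from \(S_{i - 1}\) to $S_i$
takes \(z_i + 1\) steps, each of size at most \(1 / m\).  Thus
\begin{equation}
\label{run_bound}
p_i \leq \frac{z_i + 1}{m}
\qquad \mbox{and} \qquad
\sum_{i = 1}^n z_i = m - 1\ .
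\end{equation}

Gagie~\cite[Theorem~3]{Gag06} uses \(k n - 2\) bits to bring the ratio
below \(2 + 2^{3 - k}\), for any integer \(k \geq 2\), and asks for better
tradeoffs.  Theorem~\ref{merge_theorem} already implies that result for
every $k$.  With more ticks and the full Elias--Fano code, we can halve
his bound in no more space.

\begin{thm}
\label{fine_theorem}
For every probability distribution \(P = p_1, \ldots, p_n\) and integer
\(k \geq 2\) there is a probability distribution $Q$, described exactly by
\(k (n - 1)\) bits, such that \(\max_i \{p_i / q_i\} < 1 + 2^{2 - k}\) and
hence \(D (P \| Q) < \log (1 + 2^{2 - k})\).  We can build, encode and
decode $Q$ in \(O (k n)\) time.
\end{thm}

\begin{pf}
Take \(m = 2^{k - 2} n\), break all ties by putting partial sums first,
and let \(q_i = (z_i + 1) / (m + n - 1)\).  By~(\ref{run_bound}), $Q$ is a
probability distribution and
\[\frac{p_i}{q_i} \leq \frac{m + n - 1}{m} < 1 + 2^{2 - k}\ .\]

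We can find and store $Q$ without carrying out this long merge.  Let $t_i$
be the number of ticks smaller than $S_i$, so \(t_0 = 0\),
\(t_n = m - 1\) and \(z_i = t_i - t_{i - 1}\).  For \(1 \leq i < n\), the
quotient \(\lfloor t_i / 2^{k - 2} \rfloor\) counts those of
\(1 / n, \ldots, (n - 1) / n\) that are smaller than $S_i$.  It therefore
equals the number of 0s before the $i$th 1 in the string $B$ of
Theorem~\ref{merge_theorem}.  We store $B$ and the \(k - 2\) low-order
bits of each of \(t_1, \ldots, t_{n - 1}\), which makes \(k (n - 1)\) bits
in all.

For \(1 \leq j < m\), we have \(t_i \geq j\) exactly when
\(S_i > j / m\).  Hence, given the quotient, a binary search finds the
low-order bits of $t_i$ with \(k - 2\) comparisons.  Reassembling $t_i$
and computing the fraction $q_i$ also take \(O (k)\) time for each $i$.
\qed
\end{pf}

With few ticks, it is cheaper to name the run that contains each one.
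This gives Gagie's other tradeoff~\cite[Theorem~4]{Gag06}, with 3 in place
of \(\pi^2 / 3\).  We write \(H (P) = \sum_i p_i \log (1 / p_i)\) for the
entropy of $P$.

\begin{thm}
\label{coarse_theorem}
Let \(c \geq 1\) and \(t = \lfloor n^{1 / (c + 1)} \rfloor\).  For every
probability distribution \(P = p_1, \ldots, p_n\) there is a probability
distribution $Q$, described exactly by
\(t (\lfloor \log n \rfloor + 1)\) bits, such that
\(D (P \| Q) < c \cdot H (P) + \log 3\).  We can build, encode and decode
$Q$ in \(O (n)\) time.
\end{thm}

\begin{pf}
Take \(m = t + 1\) and store, for each of the $t$ ticks, the index of its
run in binary.  These indices determine
\[q_i = \frac{2 z_i}{3 t} + \frac{1}{3 n}\ ,\]
and the $q_i$ sum to 1.  Since \(t \leq \sqrt{n}\), all of this takes
\(O (n + t \log n) = O (n)\) time.

If \(z_i = 0\), then~(\ref{run_bound}) gives
\(p_i^{c + 1} \leq (t + 1)^{- (c + 1)} < 1 / n\).  If \(z_i \geq 1\), then
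it gives \(p_i^{c + 1} \leq p_i < 2 z_i / t\).  In both cases
\(p_i^{c + 1} < 3 q_i\), so
\[\log \frac{p_i}{q_i} < c \log \frac{1}{p_i} + \log 3\]
whenever \(p_i > 0\).  Averaging with weights $p_i$ completes the proof.
\qed
\end{pf}

\section{A Data Structure for Constant-Time Queries}
\label{data_structure_section}

Gagie's data structures~\cite[Theorems~5 and~6]{Gag06} occupy
\(2 n + o (n)\) bits and find $q_i$ by descending a tree, in
\(O (\log (1 / q_i))\) time; the second smooths $P$ to keep the tree
shallow.  In our encoding, $q_i$ depends only on the positions of two
consecutive 1s.  We can therefore apply the following result of Clark and
Munro~\cite{Cla96,Mun96}: on a RAM with \(\Theta (\log N)\)-bit words, a
string of $N$ bits can be stored in \(N + o (N)\) bits so that, given $i$,
the position of its $i$th 1 can be found in \(O (1)\) time.

\begin{thm}
\label{query_theorem}
On a RAM with \(\Theta (\log n)\)-bit words, the distribution $Q$ of
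Theorem~\ref{merge_theorem} can be stored in \(2 n + o (n)\) bits so that,
given $i$, we can return $q_i$ as an exact fraction in \(O (1)\) time.
\end{thm}

\begin{pf}
Store $B$ in Clark and Munro's data structure.  Since \(r_0 = 0\) and
\(r_n = 2 n - 1\) are known, at most two queries give \(r_{i - 1}\) and
$r_i$, and we return \((r_i - r_{i - 1}) / (2 n - 1)\).
\qed
\end{pf}

\end{document}
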